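# A Short Convergence Proof for a Primal-Dual Algorithm for Energy Minimization in Open Shops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bampis, Chau, Letsios, Lucarelli and Milis [SEA 2013] that their primal-dual algorithm for the preemptive speed-scaling open shop with a common deadline converges to optimal speeds. The proof covers all instances and all power functions $s^\alpha$ with $\alpha>1$. It replaces both the KKT conditions and the separate bounds on the dual variables by one application of Young's inequality. With exact updates, the same inequality shows that the best feasible solution of the first $K$ iterations is within a factor $1+(\alpha-1)/K$ of the optimum, for any number of jobs and processors. Convergence has to be understood in the limit: on an instance with three operations the algorithm never terminates.

## 1 Introduction

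A *primal-dual* algorithm keeps a price for each constraint of an optimization problem and adjusts the prices until the solution that they induce is optimal. Devanur et al. [5] developed an algorithm of this kind for a convex program, and Bampis et al. [2] carried the approach over to scheduling in the *speed-scaling* model [14]. In that model, a processor running at speed $s$ executes $s$ units of work and consumes $s^\alpha$ units of energy per unit of time, for a constant $\alpha>1$.

The problem of [2], denoted by $O|pmtn,d|E$, has jobs $J_1,\dots,J_n$, processors $M_1,\dots,M_m$ and a deadline $d>0$. Job $J_j$ needs $w_{ij}\ge0$ units of work on $M_i$, which form the operation $O_{ij}$. Preemption is allowed, but two operations that share a job or a processor may not overlap in time. We seek a schedule of minimum energy that executes all the work within $[0,d]$.

The algorithm of [2] alternately raises the prices of overloaded processors and lowers the prices of underloaded jobs. The main theorem of that paper [2, Theorem 2] states that the resulting speeds converge to an optimal solution.

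**Related Work.** The proof in [2] derives the Karush-Kuhn-Tucker (KKT) conditions, uses them to bound the multipliers, observes that the prices move monotonically, and verifies the KKT conditions at termination. Monotonicity and boundedness do not imply termination, but the argument can be repaired by passing to the limit in those conditions. The complexity of the algorithm is left open in [2]. A different algorithm, based on convex cost flows, appears in [3]. For speed scaling in general, see the survey [1].

The algorithm is a form of dual coordinate ascent, studied for convex flows by Bertsekas and El Baz [4] and for separable convex costs by Tseng and Bertsekas [13]. It also resembles Sinkhorn's matrix scaling. Order arguments for such iterations go back to Fortet [7], and Peyré [11, Section 9.2] presents one for generalized Sinkhorn maps. These arguments produce a fixed point, whose optimality is a separate step. For entropic costs, $O(1/k)$ rates are known, with constants that depend on bounds for the iterates; see [12] and its references.

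**Our contribution.** We show that the algorithm approaches the optimum from two sides. In the middle of an iteration its speeds are feasible, and at the end of an iteration their energy is at most the optimum. The second fact also bounds the prices. Hence the two sequences of speeds have a common limit, which is feasible and optimal. We need no optimality conditions, no optimal multipliers, no separate estimate of the prices and no continuity of the update maps.

The monotonicity of the prices is the observation of [2]. Our inequality is the usual weak duality bound (see [10] for Lagrangian duality in speed scaling), and applying it to infeasible iterates is in the spirit of Everett [6]. The simplification lies in obtaining boundedness and optimality together from this one inequality.

Section 2 recalls the reduction to a problem about speeds. Sections 3 and 4 contain the whole convergence proof. Section 5, which that proof does not use, bounds the number of iterations needed for a $(1+\varepsilon)$-approximation and gives the non-terminating instance.

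## 2 Preliminaries

We discard operations with zero work, and then jobs and processors without operations. All sums below run over the remaining operations. For positive speeds $s=(s_{ij})$, define the *loads* of $M_i$ and $J_j$, and the energy, by

$$P_i(s)=\sum_j\frac{w_{ij}}{s_{ij}},\qquad Q_j(s)=\sum_i\frac{w_{ij}}{s_{ij}},\qquad E(s)=\sum_{i,j}w_{ij}s_{ij}^{\alpha-1}.$$

A job or processor is *tight* if its load equals $d$, and *overloaded* if its load exceeds $d$. The speeds are *feasible* if nothing is overloaded. The *relaxed problem* asks for feasible speeds of minimum energy.

The following reduction is from [2]. It serves only to turn speeds into schedules.

**Theorem 1.** *Feasible speeds $s$ can be turned into a schedule of energy $E(s)$. If $s$ is optimal for the relaxed problem, this schedule is optimal for $O|pmtn,d|E$.*

*Proof.* Gonzalez and Sahni [9] showed that, for any fixed processing times, a preemptive open shop has a schedule whose length is the largest load of a job or processor. Apply this to the times $w_{ij}/s_{ij}$. Conversely, the average speeds of the operations in any schedule are feasible, and by Jensen's inequality their energy is at most that of the schedule. □

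## 3 Convex Programming Formulation and an Energy Inequality

The relaxed problem is the following program, which is convex in the variables $w_{ij}/s_{ij}$:

$$\mathrm{OPT}=\inf\{E(s)\;:\;s>0,\ \ P_i(s)\le d\ \text{ for all } i,\ \ Q_j(s)\le d\ \text{ for all } j\}.$$

Its value is finite, since large speeds are feasible.

Give each processor $M_i$ a *price* $b_i\ge0$ and each job $J_j$ a price $c_j\ge0$. In the notation of [2], $b_i=\beta_i/(\alpha-1)$ and $c_j=\gamma_j/(\alpha-1)$. The prices *induce* the speeds

$$s_{ij}=(b_i+c_j)^{1/\alpha},$$

and we write $D(b,c)=d\,\big(\sum_i b_i+\sum_j c_j\big)$.

**Proposition 1.** *Let the prices $(b,c)$ induce positive speeds $s$, feasible or not.*

*(i) We have $\alpha E(s)\le \mathrm{OPT}+(\alpha-1)D(b,c)$.*

*(ii) If every job and processor with a positive price has load at least $d$, then $D(b,c)\le E(s)\le\mathrm{OPT}$.*

*Proof.* (i) Let $x$ be any feasible speeds. Young's inequality gives $\alpha x_{ij}s_{ij}^{\alpha-1}\le x_{ij}^\alpha+(\alpha-1)s_{ij}^\alpha$. Multiply by $w_{ij}/x_{ij}$, substitute $s_{ij}^\alpha=b_i+c_j$, and sum:

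$$\alpha E(s)\le E(x)+(\alpha-1)\Big(\sum_i b_iP_i(x)+\sum_j c_jQ_j(x)\Big)\le E(x)+(\alpha-1)D(b,c).$$

Now take the infimum over $x$.

(ii) By the assumption on the loads,

$$E(s)=\sum_{i,j}\frac{w_{ij}}{s_{ij}}(b_i+c_j)=\sum_i b_iP_i(s)+\sum_j c_jQ_j(s)\ge D(b,c).$$

Substituting this into (i) gives $E(s)\le\mathrm{OPT}$. □

## 4 The Primal-Dual Algorithm

Algorithm 1 is Algorithm 2 of [2] in our scaling. Loads always refer to the speeds induced by the current prices. We let the loop run forever; the remark closing this section shows that the stopping test of [2] makes no difference.

---

**Algorithm 1**

1. Set $b_i=0$ for all $i$, and $c_j=\big(\sum_i w_{ij}/d\big)^\alpha$ for all $j$.
2. **For** $k=1,2,\dots$ **do**
   - *Processor step:* for each $M_i$ with $P_i>d$, raise $b_i$ until $P_i=d$.
   - *Job step:* for each $J_j$ with $Q_j<d$, lower $c_j$ until $Q_j=d$ or $c_j=0$.

---

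The steps are well defined. A load is continuous and strictly decreasing in its own price, and tends to zero as that price grows. Speeds stay positive, because the load of a job would pass $d$ before any of its speeds reached zero. The updates within a step affect disjoint sets of operations, so their order is irrelevant.

Let $(b^{(k)},c^{(k)})$ be the prices after $k\ge0$ iterations, and let $s^{(k)}$ be the speeds they induce. For $k\ge1$, let $u^{(k)}$ be the speeds after the $k$-th processor step. They are induced by $(b^{(k)},c^{(k-1)})$.

**Proposition 2.**

*(i) No job is ever overloaded, and every $u^{(k)}$ is feasible.*

*(ii) Under every $s^{(k)}$, each job and processor with a positive price has load at least $d$.*

*Proof.* (i) All jobs start tight. A processor step can only reduce their loads, and a job step never takes them above $d$. A processor step also leaves no processor overloaded.

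(ii) Initially and after each job step, every job is tight or has price zero. The load of a processor falls only while its own price is being raised, and then it stops at $d$. So once that price is positive, the load stays at least $d$. □

**Theorem 2.** *For every instance and every $\alpha>1$, the prices of Algorithm 1 converge, and the speeds $u^{(k)}$ and $s^{(k)}$ converge to the same optimal solution of the relaxed problem.*

*Proof.* Propositions 1(ii) and 2(ii) give

$$D(b^{(k)},c^{(k)})\le E(s^{(k)})\le\mathrm{OPT}\qquad\text{for all }k\ge0.\tag{1}$$

Thus the prices are bounded. Each $b_i$ is only raised and each $c_j$ is only lowered, so the prices converge, and $u^{(k)}$ and $s^{(k)}$ have a common limit $s^*$. Since every $u^{(k)}$ is feasible, $s^*_{ij}\ge w_{ij}/d>0$ and $s^*$ is feasible. Finally, $E(s^*)=\lim_k E(s^{(k)})\le\mathrm{OPT}$ by (1). □

By Theorem 1, the speeds $s^*$ yield an optimal open-shop schedule.

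*Remark.* In [2], the algorithm stops if complementary slackness holds after a job step, that is, if every positive price belongs to a tight job or processor. Suppose that a job step lowers $c_j$. By Proposition 2, $J_j$ was tight when the iteration began. So the processor step raised the price of one of its processors $M_i$ and made $M_i$ tight. Lowering $c_j$ overloads $M_i$, and the test fails. Hence the test can succeed only after a job step that changes nothing. In that case $s^{(k)}=u^{(k)}$ is feasible, later iterations change nothing either, and the speeds returned are $s^*$.

## 5 The Number of Iterations

We count iterations and assume, as above, that each update is exact. Applying Proposition 1(i) in the middle of an iteration charges the excess energy to the fall of the job prices.

**Theorem 3.** *For every instance and every $\alpha>1$,*

$$\sum_{k\ge1}\big(E(u^{(k)})-\mathrm{OPT}\big)\le(\alpha-1)\,\mathrm{OPT}.$$

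*In particular, the best of the feasible solutions $u^{(1)},\dots,u^{(K)}$ has energy at most $\big(1+\frac{\alpha-1}{K}\big)\mathrm{OPT}$.*

*Proof.* Put $\delta_k=d\sum_j\big(c_j^{(k-1)}-c_j^{(k)}\big)\ge0$. A job step only lowers speeds, so $E(s^{(k)})\le E(u^{(k)})$. Together with (1), this gives

$$D(b^{(k)},c^{(k-1)})=D(b^{(k)},c^{(k)})+\delta_k\le E(u^{(k)})+\delta_k.$$

Proposition 1(i), applied to $(b^{(k)},c^{(k-1)})$, now yields

$$0\le E(u^{(k)})-\mathrm{OPT}\le(\alpha-1)\delta_k,$$

where the first inequality holds by feasibility. The $\delta_k$ telescope, and their sum is at most $D(b^{(0)},c^{(0)})$. By (1), this is at most $\mathrm{OPT}$. □

So $\lceil(\alpha-1)/\varepsilon\rceil$ iterations suffice for a $(1+\varepsilon)$-approximation. This includes the case $n=m$, which was slow in the experiments of [2]. In contrast, convergence in Theorem 2 cannot be strengthened to termination.

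**Proposition 3.** *Let $n=m=2$, $d=1$, $w_{11}=w_{12}=w_{21}=1$ and $w_{22}=0$. For every $\alpha>1$, each iteration of Algorithm 1 ends with $b_1>0$ and $M_1$ overloaded. Thus the stopping test of [2] never succeeds.*

*Proof.* The only operation of $M_2$ belongs to $J_1$, which is never overloaded. Hence $b_2=0$ throughout, and $c_1=s_{21}^\alpha$ stays positive. So $J_1$ is tight at the start of every iteration.

Initially $O_{12}$ alone takes time $1$, so $M_1$ is overloaded. Whenever an iteration starts with $M_1$ overloaded, the processor step raises $b_1$, makes $M_1$ tight and brings the load of $J_1$ below $1$. The job step then strictly lowers $c_1$ and does not raise $c_2$, so $M_1$ is overloaded again. □

## 6 Conclusions

The convergence of the algorithm of Bampis et al. follows from the monotonicity of its prices and a single energy inequality. That inequality also gives a partial answer to their question on complexity. With exact updates the algorithm need not terminate, but it finds a $(1+\varepsilon)$-approximation within $\lceil(\alpha-1)/\varepsilon\rceil$ iterations. We have not analyzed inexact updates, and we leave open whether a number of iterations polynomial in the input size and $\log(1/\varepsilon)$ always suffices.
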